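# The influence of one agent on the consensus function of Lipschitz nonlinear multi-agent networks with switching topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear network on undirected graphs, each of the $N$ agents enters the consensus function with the factor $1/N$. This paper asks how large the influence of one agent can be when the agents share a $\gamma$-Lipschitz, possibly time-dependent nonlinearity. The topology switches among connected weighted undirected graphs with nonzero Laplacian eigenvalues in a fixed interval $[a,b]$, $0<a<b$. If the state matrix is not Hurwitz, the worst-case influence exceeds $1/N$ by a power of $N$ for every fixed gain. Under a pair of matrix inequalities with a rate gap, it is below $N^{-1/2}$ by a power of $N$. For a skew-symmetric state matrix and coupling $BK=kI$, its order is determined. It is $N^{\theta_*-1+o(1)}$, with an explicit $\theta_*\in(0,1/2)$, when $ka>2\gamma$, and it is asymptotic to $N^{-1/2}$ when $ka=2\gamma$. When $\gamma<ka<2\gamma$, it does not tend to zero, although guaranteed-cost consensus holds. For these agents with $B=I$ and scalar gains, keeping the influence of order $1/N$ raises the minimum guaranteed cost by a factor of order $\ln N$.

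## 1. Introduction

A consensus result has two parts: the agents agree, and they agree on a particular trajectory, called the consensus function. For linear agents on undirected graphs, this trajectory is the free motion of one agent started at the average initial state; see [2], [3] for average consensus and consensus functions. All agents then have the same influence $1/N$.

For nonlinear agents, agreement is well understood. Criteria are available for Lipschitz dynamics [4], for switching interactions [5] and in non-Euclidean norms [6]. Xi, Fan, Liu and Zheng [1] gave a Riccati criterion for guaranteed-cost consensus of Lipschitz networks with switching topologies. Their Theorem 1 also states that the consensus function is still the free motion from the average. Its proof replaces the average of the nonlinear terms by the nonlinear term at the average, because the difference tends to zero. The accumulated difference need not vanish, and Section 5 gives a counterexample. Their consensus criterion is not affected.

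The closest general results concern asymptotic phase [7] and inertial manifolds [8], [9]. They show that a trajectory is tracked by a motion of the reduced system under a gap condition, whose sharp form asks for a spectral gap above twice the Lipschitz constant. Such mean-square estimates bound the influence of one agent by $O(N^{-1/2})$. Single-node perturbations have also been studied through cumulant equations for tipping networks [10] and through invasion fronts on trees [11]. These works leave three questions: (i) Can a fixed gain keep the influence of order $1/N$? (ii) What is its true order? (iii) What guaranteed cost is needed to restore the order $1/N$?

This paper answers the first question negatively for every non-Hurwitz state matrix. It answers the second for skew-symmetric state matrices with coupling $BK=kI$, which includes single integrators and fully coupled oscillators. It answers the third for the same agents with $B=I$ and scalar gains. The main tool is an $\ell^p$ inequality for Laplacians that uses both ends of the spectrum. It yields bounds that hold under switching and improve the mean-square estimate by a power of $N$. In the sharp case, fixed graphs attain the same exponent.

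Section 2 defines the influence. Section 3 treats high-order agents, and Section 4 gives the sharp orders and their cost. Sections 5 and 6 contain an example and the conclusions. A scalar inequality is proved in Section 7.

*Notations.* The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For $v,z\in(\mathbb R^d)^N$,
$$\langle v,z\rangle=\frac1N\sum_i v_i^Tz_i,\qquad \|v\|_p=\Big(\frac1N\sum_i|v_i|^p\Big)^{1/p}.$$
The average state is $\bar x$, the disagreement is $\zeta_i=x_i-\bar x$, and $\Pi$ is the map $x\mapsto\zeta$. Constants $C>0$ may change from line to line. They do not depend on $N$, time, the nonlinearity, the topologies or the initial state.

## 2. Problem description

Following [1], consider $N\ge2$ agents with states in $\mathbb R^d$,
$$\dot x_i=Ax_i+f(t,x_i)+Bu_i,\qquad u_i=K\sum_j w_{\sigma(t),ij}(x_j-x_i),\tag{1}$$
and, for symmetric $Q,R>0$, the cost
$$J_C=\int_0^\infty\Big(\sum_i u_i^TRu_i+\sum_{i,j}w_{\sigma(t),ij}(x_j-x_i)^TQ(x_j-x_i)\Big)dt.$$

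Fix $\gamma>0$ and $0<a<b$; the last two play the roles of $\lambda_{\min}$ and $\lambda_{\max}$ in [1]. A Laplacian is *admissible* if it belongs to a connected undirected graph with nonnegative weights and its nonzero eigenvalues lie in $[a,b]$. Network (1) is *admissible* if $f$ is piecewise continuous in $t$ and $\gamma$-Lipschitz in the state, and $L_{\sigma(t)}$ switches among admissible Laplacians with a positive dwell time.

**Definition 1.** A function $c$ is a *consensus function* if $x_i(t)-c(t)\to0$ for all $i$. It is *exact* if it also solves
$$\dot c=Ac+f(t,c).\tag{2}$$
The network achieves *guaranteed-cost consensus* if, for every initial state, it has a consensus function and $J_C\le C\sum_i|\zeta_i(0)|^2$.

**Definition 2.** Let $x_1(0)\ne x_2(0)=\dots=x_N(0)$. The *influence* of agent 1 is the infimum of
$$\frac{|c(0)-x_2(0)|}{|x_1(0)-x_2(0)|}$$
over all exact consensus functions, and is $+\infty$ if there is none. For given $A,B,K$, the *worst-case influence* $W_N$ is the supremum of this quantity over admissible networks and such initial states.

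The formula $c(0)=\bar x(0)$ would give an influence of at most $1/N$. The results are expressed through
$$\omega=\frac{(\sqrt b-\sqrt a)^2}{4},\qquad q=\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^2,\qquad r(\theta)=\omega(q^\theta-1)(q^{1-\theta}-1).$$
One has $a=\omega(\sqrt q-1)^2$ and $b=\omega(\sqrt q+1)^2$, and $r$ increases strictly from $0$ to $a$ on $[0,1/2]$. With $\eta=\frac12\ln q$ and $\tau=1-2\theta$,
$$\big(a,\ b,\ r(\theta)\big)=2\omega\sqrt q\,\big(\cosh\eta-1,\ \cosh\eta+1,\ \cosh\eta-\cosh\tau\eta\big).\tag{3}$$

## 3. Consensus functions of high-order networks

This section bounds $W_N$ from both sides. A single dissenting agent creates a disagreement whose $\ell^s$ norm has order $N^{-1/s}$, so a good upper bound needs decay in $\ell^s$ with $s<2$. This will follow by duality from an inequality for $p>2$. For $0\le k_1\le k_2$, put
$$\delta(\theta)=k_1\big(a-r(\theta)\big)+(k_2-k_1)\,b\,(1-2\theta)^2 .$$

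**Lemma 1.** Let $p>2$ and $\theta=1/p$. Let $L$ be admissible and let $M$ be symmetric with $k_1I\le M\le k_2I$. For $v\in(\mathbb R^d)^N$, set $\hat v_i=|v_i|^{p-2}v_i$ and $Y_i=|v_i|^{p/2-1}v_i$. Then
$$\langle\hat v,(L\otimes M)v\rangle\ge a\langle Y,(I\otimes M)Y\rangle-\delta(\theta)\|v\|_p^p-C\|v\|_{p/2}^p .$$

*Proof.* By continuity, assume that all $v_i\neq0$. Put $y_i=|Y_i|$ and $\xi_{ij}=\ln(y_i/y_j)$, so that $\|y\|_2^2=\|v\|_p^p$ and $\|y\|_1^2=\|v\|_{p/2}^p$. For symmetric $S$, one has $\hat v_i^TSv_j=e^{\tau\xi_{ij}}Y_i^TSY_j$. Therefore
$$\langle\hat v,(L\otimes S)v\rangle=\frac1N\sum_{i<j}w_{ij}\big(Y_i^TSY_i+Y_j^TSY_j-2\cosh(\tau\xi_{ij})Y_i^TSY_j\big).\tag{4}$$

First take $S=I$. The bracket in (4) is at least $2y_iy_j(\cosh\xi_{ij}-\cosh\tau\xi_{ij})$. Section 7 provides $\nu_1,\nu_2>0$ such that, for all real $\xi$,
$$\cosh\xi-\cosh\tau\xi\ge\nu_1(\cosh\xi-1)-\nu_2\big(\cosh\xi-\cos(\pi\xi/\eta)\big),\tag{5}$$
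with equality at $\xi=\eta$. By (3), that equality says $\nu_1a-\nu_2b=r(\theta)$.

Define complex numbers $z_i=y_i\exp(\mathrm i\pi\eta^{-1}\ln y_i)$. Then
$$(y_i-y_j)^2=2y_iy_j(\cosh\xi_{ij}-1),\qquad |z_i-z_j|^2=2y_iy_j\big(\cosh\xi_{ij}-\cos(\pi\xi_{ij}/\eta)\big).$$
Insert (5) into (4), and apply the lower spectral bound to $y$ and the upper one to $z$. This gives
$$\langle\hat v,(L\otimes I)v\rangle\ge\nu_1a\big(\|y\|_2^2-\|y\|_1^2\big)-\nu_2b\|y\|_2^2=r(\theta)\|v\|_p^p-\nu_1a\|v\|_{p/2}^p.\tag{6}$$

Next take $S=M-k_1I\ge0$. Since $0\le\cosh\tau\xi-1\le\tau^2(\cosh\xi-1)$, the right side of (4) is at least
$$\langle Y,(L\otimes S)Y\rangle-\tau^2\|S\|\langle y,Ly\rangle\ \ge\ a\langle Y,(I\otimes S)Y\rangle-a\|S\|\|y\|_1^2-\tau^2b\|S\|\|y\|_2^2 .$$
Adding $k_1$ times (6) and using $\|S\|\le k_2-k_1$ proves the lemma. ∎

**Theorem 1.** Suppose that there are symmetric $P,Z>0$ and numbers $\alpha,\mu$ with $\alpha>\max\{\mu,0\}$ such that $PBK$ is symmetric positive semidefinite and
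$$A^TP+PA-2aPBK+P^2+\gamma^2I+2\alpha P\le0,\tag{7}$$
$$A^TZ+ZA-Z^2-\gamma^2I+2\mu Z\ge0.\tag{8}$$
Let $k_1,k_2$ be the smallest and largest eigenvalues of $BK$. Take any $\theta\in(0,1/2)$ with $\delta(\theta)<\alpha-\mu$; such values exist because $\delta(1/2)=0$. Then every admissible network achieves guaranteed-cost consensus and has an exact consensus function with
$$|c(0)-\bar x(0)|\le C\|\zeta(0)\|_{1/(1-\theta)}.$$
In particular, $W_N\le CN^{\theta-1}$.

*Proof.* Let $\Delta_i=(f(t,x_i)-f(t,\bar x))\zeta_i^T/|\zeta_i|^2$, with $\Delta_i=0$ if $\zeta_i=0$. Then $\|\Delta_i\|\le\gamma$. Put $G_i=P^{1/2}(A+\Delta_i)P^{-1/2}$, $G=\mathrm{diag}(G_i)$ and $M=P^{1/2}BKP^{-1/2}$. The matrix $M$ is symmetric and $0\le k_1I\le M\le k_2I$. The vectors $v_i=P^{1/2}\zeta_i$ have zero mean and solve
$$\dot v=\Pi G(t)v-(L_{\sigma(t)}\otimes M)v.\tag{9}$$
By (7) and $P\Delta_i+\Delta_i^TP\le P^2+\gamma^2I$,
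$$\|G_i\|\le C,\qquad G_i+G_i^T\le2aM-2\alpha I.\tag{10}$$

Now consider any zero-mean solution of any linear system (9) satisfying (10). Differentiating $\|v\|_2^2$ gives $\|v(t)\|_2\le e^{-\alpha t}\|v(0)\|_2$. For the network this proves guaranteed-cost consensus, since the integrand of $J_C$ is at most $(b^2\|K^TRK\|+2b\|Q\|)\sum_i|\zeta_i|^2$.

For $p=1/\theta$, Lemma 1 and (10) give
$$\frac1p\frac d{dt}\|v\|_p^p\le-(\alpha-\delta(\theta))\|v\|_p^p+C\|v\|_{p/2}^p+C\|v\|_p^{p-1}\|v\|_1,$$
where the last term comes from the mean removed by $\Pi$. Fix $\varepsilon>0$ such that $\alpha'=\alpha-\delta(\theta)-\varepsilon>\mu$. By the Hölder and Young inequalities, the last two terms sum to at most $\varepsilon\|v\|_p^p+C\|v\|_2^p$. Since $\alpha'<\alpha$ and $\|v(0)\|_2\le\|v(0)\|_p$, Gronwall's inequality yields
$$\|v(t)\|_p\le Ce^{-\alpha't}\|v(0)\|_p .$$

On zero-mean vectors, the adjoint of the transition operator of (9) is obtained by reversing time and transposing each $G_i$. This preserves (10), so the adjoint obeys the same estimate. Since $\|\Pi z\|_p\le2\|z\|_p$, duality gives
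$$\|\zeta(t)\|_1\le\|\zeta(t)\|_{1/(1-\theta)}\le Ce^{-\alpha't}\|\zeta(0)\|_{1/(1-\theta)}.\tag{11}$$

It remains to construct $c$. The average solves $\dot{\bar x}=A\bar x+f(t,\bar x)+\varrho$ with $|\varrho|\le\gamma\|\zeta\|_1$. Let $c_T$ solve (2) with $c_T(T)=\bar x(T)$. Write $m=\bar x-c_T$ and $|m|_Z=(m^TZm)^{1/2}$. By (8), $\frac d{dt}|m|_Z\ge-\mu|m|_Z-|\varrho|_Z$ almost everywhere. Hence, for $t\le T$,
$$|\bar x(t)-c_T(t)|_Z\le\int_t^\infty e^{\mu(s-t)}|\varrho(s)|_Z\,ds\le Ce^{-\alpha t}\|\zeta(0)\|_2.\tag{12}$$
Thus $c_T(0)$ converges along some sequence $T\to\infty$. The limiting solution $c$ satisfies (12) for all $t$, so it is an exact consensus function. Inserting (11) into the integral at $t=0$ proves the estimate for $c(0)$. Finally, the initial states of Definition 2 satisfy $\|\zeta(0)\|_{1/(1-\theta)}\le2N^{\theta-1}|x_1(0)-x_2(0)|$. ∎

**Remark 1.** The Riccati gain of [1, Theorem 2] satisfies (7) for some $\alpha>0$. The extra requirement $\alpha>\mu$ and the construction (12) are standard in the theory of asymptotic phase [7]. The new ingredient is (11).

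Testing the spectral gap on $y$ is the Stroock–Varopoulos device. Alone it gives the constant $4\theta(1-\theta)a$, which is the limit of $r(\theta)$ as $b\to\infty$. The idea that tree-like graphs should be extremal comes from the entropy inequality of Gouëzel, Mathéus and Maucourant [12], whose bound equals $r'(0)$ when $[a,b]=[1-\rho,1+\rho]$. The function $r$ also occurs in the dispersion relation on trees [11], and $L^p$ mixing on Ramanujan graphs is determined in [13]. Here the oscillating vector $z$ brings in an arbitrary upper eigenvalue bound $b$.

The lower bounds in terms of a power of $N$ use a layered graph, except in the critical case of Section 4. Put $n_0=1$ and $n_{j+1}=\lceil qn_j\rceil$, so that $q^j\le n_j\le Cq^j$. For large $N$, let $\ell$ be the largest integer with $n_0+\dots+n_\ell\le N$. Then $\ell=\log_qN+O(1)$. Split the agents into layers $S_0=\{1\},S_1,\dots,S_\ell$, with $|S_j|=n_j$ for $j<\ell$. The last layer satisfies $n_\ell\le|S_\ell|<n_\ell+n_{\ell+1}$.

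Join every node of $S_j$ to every node of $S_{j+1}$ with weight $q\omega/|S_{j+1}|$. A node of $S_j$ then has total weight $q\omega$ to the next layer, if there is one, and total weight
$$\omega_j=q\omega|S_{j-1}|/|S_j|\le\omega$$
to the previous layer, with $\omega_0=0$. Let $d_j$ be the sum of these two totals. Finally, join each pair inside $S_j$ with weight $((q+1)\omega-d_j)/|S_j|\ge0$.

**Lemma 2.** The Laplacian of the layered graph is admissible.

*Proof.* A zero-sum vector supported in one layer is an eigenvector with eigenvalue $(q+1)\omega=(a+b)/2$. The orthogonal complement of these vectors consists of the vectors $g$ that take a constant value $g_j$ on each $S_j$. In the orthonormal coordinates $z_j=|S_j|^{1/2}g_j$,
$$g^TLg=\sum_{j<\ell}\big(\sqrt{q\omega}\,z_j-\sqrt{\omega_{j+1}}\,z_{j+1}\big)^2=|Dz|^2,$$
where $D$ is an $\ell\times(\ell+1)$ bidiagonal matrix. The triangle inequality gives
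$$(\sqrt q-1)\sqrt\omega\,|v|\le|D^Tv|\le(\sqrt q+1)\sqrt\omega\,|v|.$$
So $D^TD$ has $\ell$ nonzero eigenvalues, all in $[a,b]$. ∎

**Theorem 2.** Let $A$ have an eigenvalue with nonnegative real part, and let $B,K$ be arbitrary. Put $C_1=\|A\|+\gamma+(1+q)b\|BK\|$. Then $W_N\ge C^{-1}N^{-1+\gamma/(4C_1)}$ for all large $N$.

*Proof.* Choose a complex unit vector $v$ with $v^*A=\lambda_Av^*$ and $\mathrm{Re}\,\lambda_A\ge0$, and a real unit vector $z$ with $v^*z\neq0$. Use the layered graph, with $x_1(0)=z$ and all other agents at $0$.

Let $\mathrm{sat}$ be the projection onto the ball of radius $N^{-1/2}$ about $0$, and let $T=(\ln N)/(4C_1)$. Take $f(t,x)=\gamma(x-\mathrm{sat}\,x)$ for $t<T$ and $f=0$ afterwards. This is $\gamma$-Lipschitz, because the identity minus a convex projection is nonexpansive.

Let $j(i)$ be the layer of agent $i$, and put $V=\sum_iq^{j(i)}|x_i|$. Edges join equal or adjacent layers, and weighted degrees are at most $b$. Hence $\dot V\le C_1V$ and $V(t)\le e^{C_1t}$. Since $\sum_iq^{-j(i)}\le C\ln N$, the Cauchy–Schwarz inequality gives, for $t\le T$,
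$$\sum_i|\mathrm{sat}\,x_i|\le N^{-1/4}\sum_i|x_i|^{1/2}\le CN^{-1/8}(\ln N)^{1/2}.$$
On $[0,T)$, the function $s(t)=e^{-(\lambda_A+\gamma)t}v^*\sum_ix_i$ satisfies $|\dot s|\le\gamma\sum_i|\mathrm{sat}\,x_i|$. Therefore $s(T)=v^*z+o(1)$.

Let $c$ be an exact consensus function. If $|c(0)|\ge N^{-3/4}$, the claimed bound holds for $c$. Otherwise $|c(t)|\le N^{-1/2}$ on $[0,T]$, so $c(t)=e^{At}c(0)$ for all $t$. After time $T$, the function $v^*(c-\bar x)$ is a multiple of $e^{\lambda_At}$ that tends to zero, so it vanishes. Consequently
$$|c(0)|\ge|v^*c(0)|=N^{-1}e^{\gamma T}|s(T)|=N^{-1+\gamma/(4C_1)}\big(|v^*z|+o(1)\big).\qquad∎$$

## 4. Sharp influence criteria and the guaranteed cost

In this section $A^T=-A$ and $BK=kI$ with $k>0$. The isometric change of variables $x_i\mapsto e^{-At}x_i$ preserves the admissible class and $W_N$. All arguments about $W_N$ therefore take $A=0$.

Every admissible network achieves guaranteed-cost consensus if and only if $ka>\gamma$. Sufficiency follows from $\|\zeta(t)\|_2\le e^{(\gamma-ka)t}\|\zeta(0)\|_2$. For necessity, take $f=\gamma x$ on the complete graph with Laplacian $a(I-\mathbf 1\mathbf 1^T/N)$.

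The next lemma gives a certificate that one agent overrules all the others.

**Lemma 3.** Let $L$ be admissible and $\lambda\ge0$. Suppose that a positive vector $\phi\in\mathbb R^N$ satisfies, entrywise,
$$-\lambda\phi\le kL\phi\le(2\gamma-\lambda)\phi.\tag{13}$$
Then $W_N\ge\phi_1/\sum_i\phi_i$.

*Proof.* Normalize so that $\sum_i\phi_i=1$, and take $0<s<\phi_1$. Only the first state coordinate is used, with $f(x)=\gamma|x|$; the other components of $f$ and of the initial states are zero. Keep $L$ fixed. Start agent 1 at $1-s$ and the others at $-s$, so that $\phi^Tx(0)=\phi_1-s>0$.

Condition (13) says that $|kL\phi+(\lambda-\gamma)\phi|\le\gamma\phi$ entrywise. Hence
$$\frac d{dt}\phi^Tx=\gamma\sum_i\phi_i|x_i|-(kL\phi)^Tx\ge(\lambda-\gamma)\phi^Tx,$$
and so $\max_ix_i(t)\ge(\phi_1-s)e^{-\gamma t}$. It follows that
$$\frac d{dt}\big(e^{\gamma t}\bar x\big)=\frac{\gamma e^{\gamma t}}N\sum_i(x_i+|x_i|)\ge\frac{2\gamma(\phi_1-s)}N .$$
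Thus $\bar x$ becomes positive, and then $\dot{\bar x}\ge\gamma\bar x$ drives it to $+\infty$. Solutions of $\dot c=\gamma|c|$ with $c(0)\le0$ tend to zero. Every exact consensus function therefore has $c(0)>0$, and the influence is at least $s$. Now let $s\uparrow\phi_1$. ∎

**Lemma 4.** Let $0<\theta<1/2$, suppose that $\lambda=2\gamma-kr(\theta)>0$, and put $h=1/(\sqrt q-1)$. For $N\ge n_0+n_1$,
$$W_N\ge\frac1{(1+2\gamma h/\lambda)\,N g_\ell},$$
where $0<g_\ell\le\exp(-\ell\,r(\theta)/(q\omega))$, and $g_\ell=N^{-\theta+o(1)}$ for fixed $\theta$.

*Proof.* Write $r=r(\theta)$. On the layered graph, define a layerwise constant vector $g$ by $g_0=1$ and $Lg=rg$ on $S_0,\dots,S_{\ell-1}$. The ratios $\rho_j=g_{j+1}/g_j$ obey
$$\rho_0=1-\frac r{q\omega},\qquad \rho_j=1-\frac{r+\omega_j(\rho_{j-1}^{-1}-1)}{q\omega}.$$
Let $F(\rho)=1-(r+\omega(\rho^{-1}-1))/(q\omega)$. This function is increasing, and
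$$F(\rho)-\rho=-\rho^{-1}(\rho-q^{-\theta})(\rho-q^{\theta-1}).$$
Since $\rho_0=F(1)$ and $\omega_j\le\omega$, induction gives $q^{-\theta}\le\rho_j\le1-r/(q\omega)$. This proves the first bound on $g_\ell$.

For $j<\ell$, the numbers $\omega_j$ and $\rho_j$ do not depend on $N$, and $\omega_j\to\omega$ as $j\to\infty$. Hence $\bar\rho=\limsup\rho_j$ satisfies $\bar\rho\le F(\bar\rho)$, which forces $\rho_j\to q^{-\theta}$. Thus $g_\ell=N^{-\theta+o(1)}$.

On the last layer,
$$0\ge Lg\ge-\omega(q^\theta-1)g_\ell\ge-hrg_\ell.$$
The entries of $Lg$ sum to zero, so the entries of $g$ outside $S_\ell$ sum to at most $hNg_\ell$. The vector $\phi=g+(hkr/\lambda)g_\ell\mathbf 1$ satisfies (13), has $\phi_1\ge1$, and has sum at most
$$(1+h+hkr/\lambda)Ng_\ell=(1+2\gamma h/\lambda)Ng_\ell.$$
Lemma 3 completes the proof. ∎

The main result covers the whole range in which consensus is guaranteed.

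**Theorem 3.** Let $A^T=-A$, $BK=kI$ and $ka>\gamma$.

(i) If $ka>2\gamma$, then $W_N=N^{\theta_*-1+o(1)}$, where $\theta_*$ is the unique solution in $(0,1/2)$ of
$$k\,\omega\,(q^{\theta_*}-1)(q^{1-\theta_*}-1)=2\gamma.$$

(ii) If $ka=2\gamma$, then $N^{-1/2}\le W_N\le N^{-1/2}+N^{-1}$ for every $N\geq2$.

(iii) If $ka<2\gamma$, then, for every $N\ge2$, one has $1-ka/(2\gamma)<W_N\le1$ when $d=1$, and $W_N=+\infty$ when $d\ge2$.

*Proof.* (i) Conditions (7) and (8) hold with $P=Z=\gamma I$, $\alpha=ka-\gamma$ and $\mu=\gamma$. The requirement $\delta(\theta)<\alpha-\mu$ becomes $kr(\theta)>2\gamma$. So Theorem 1 gives $W_N\le CN^{\theta-1}$ for each $\theta\in(\theta_*,1/2)$. Lemma 4 gives $W_N\ge N^{\theta-1-o(1)}$ for each $\theta\in(0,\theta_*)$.

*Finite lower bounds in (ii) and (iii).* Take $L=a(I-\mathbf 1\mathbf 1^T/N)$, and let $s\in(1/N,1)$ solve
$$s=\frac1N+\frac{2\gamma}{ka}\,s(1-s).\tag{14}$$
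Put $\phi_1=s$ and $\phi_i=(1-s)/(N-1)$ for $i>1$. Then $(kL\phi)_1=2\gamma(1-s)\phi_1$ and $(kL\phi)_i=-2\gamma s\phi_i$ for $i>1$. Lemma 3 with $\lambda=2\gamma s$ gives $W_N\ge s$. Equation (14) gives $s=N^{-1/2}$ in case (ii) and $s>1-ka/(2\gamma)$ in case (iii).

*Upper bound in (ii).* Let $c_T$ and $m=\bar x-c_T$ be as in the proof of Theorem 1, and put $F_i=f(t,x_i)-f(t,c_T)$. Then $\|F\|_2^2\le\gamma^2(|m|^2+\|\zeta\|_2^2)$, so
$$\frac12\frac d{dt}\big(|m|^2-\|\zeta\|_2^2\big)\ge\langle F,\mathbf 1\otimes m-\zeta\rangle+2\gamma\|\zeta\|_2^2\ge-\gamma\big(|m|^2-\|\zeta\|_2^2\big).$$
Since $m(T)=0$, this implies $|m(t)|\le\|\zeta(t)\|_2$ on $[0,T]$. A subsequential limit of $c_T$ is an exact consensus function with
$$|c(0)-\bar x(0)|\le\|\zeta(0)\|_2\le N^{-1/2}|x_1(0)-x_2(0)|.$$

*Upper bound in (iii) for $d=1$.* The scalar network is cooperative, and $c(t)\mathbf 1$ solves it whenever $c$ solves (2). By comparison and uniqueness, a solution of (2) that lies strictly above, or strictly below, all agents stays so. Since $c_T(T)=\bar x(T)$, it follows that $\min_ix_i(t)\le c_T(t)\le\max_ix_i(t)$ on $[0,T]$. A subsequential limit is an exact consensus function starting between $x_1(0)$ and $x_2(0)$.

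*Case (iii) for $d\ge2$.* Choose $\gamma'\in(ka/2,\gamma)$ and let $\psi(t)=\gamma'\,\mathrm{dist}(t,\{0,1!,2!,\dots\})$. With superscripts denoting coordinates, the function
$$f(t,x)=\big(\gamma'x^{(1)},\ -\dot\psi(t)x^{(2)}+(\gamma-\gamma')|x^{(1)}|,\ 0,\dots,0\big)^T$$
is $\gamma$-Lipschitz. Use the complete graph above. Set $x_1^{(1)}(0)=N-1$, set $x_i^{(1)}(0)=-1$ for $i>1$, and set all other coordinates to zero.

Then $x_i^{(1)}(t)=e^{-(ka-\gamma')t}x_i^{(1)}(0)$. An exact consensus function must have $c^{(1)}\equiv0$, so $c^{(2)}=e^{-\psi}c^{(2)}(0)$ is bounded. On the other hand,
$$\bar x^{(2)}(n!)=\frac{2(N-1)(\gamma-\gamma')}{N}\int_0^{n!}e^{\psi(t)-(ka-\gamma')t}\,dt .$$
On a unit interval around the midpoint $t_n$ of $[(n-1)!,n!]$, the exponent is $(2\gamma'-ka-o(1))t_n\to\infty$. Thus $\bar x^{(2)}$ is unbounded, and no exact consensus function exists. ∎

**Remark 2.** The threshold $2\gamma$ and the cone argument in (ii) are those of inertial manifold theory [8], [9]. The main contribution of Theorem 3 is the dependence on $N$, in particular the exponent $\theta_*$. All lower bounds use fixed graphs, so switching does not increase this exponent.

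**Remark 3.** For $A=0$, the finite lower bounds use a time-invariant nonlinearity, and they do not rely on its corner. Replace $\gamma|x|$ in Lemma 3 by $f_\varepsilon(x)=\gamma(\sqrt{x^2+\varepsilon^2}-\varepsilon)$. For small $\varepsilon$, depending on $N$ and $s$, the average still becomes positive. It then diverges, because Jensen's inequality gives $\dot{\bar x}\ge f_\varepsilon(\bar x)$, while solutions of (2) with $c(0)\le0$ remain nonpositive.

In case (i), the dissent must nevertheless be large compared with the scale on which $f$ bends. If $|x_1(0)-x_2(0)|$ and the Lipschitz constant of the Jacobian of $f$ are bounded independently of $N$, then $|\varrho|\le C\|\zeta\|_2^2$ in (12), and the influence is $O(1/N)$.

Since $\theta_*>0$ for every fixed gain, an influence of order $1/N$ requires a gain that grows with $N$. Let $B=I$ and $K=kI$. Denote by $\beta_N(k)$ the least number such that $J_C\le\beta_N(k)\sum_i|\zeta_i(0)|^2$ for all admissible networks and initial states.

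**Theorem 4.** Let $A^T=-A$, $B=I$ and $\Gamma>1$. For all large $N$,
$$C^{-1}\ln N\le\inf\{\beta_N(k):\ ka>\gamma,\ W_N\le\Gamma/N\}\le C\ln N .$$
Without the constraint on $W_N$, the infimum is bounded in $N$.

*Proof.* The complete graph with $f=0$ gives the left inequality below, and the decay of $\|\zeta\|_2$ gives the right one:
$$\frac{ka}{2\|R^{-1}\|}\le\beta_N(k)\le\frac{k^2b^2\|R\|+2b\|Q\|}{2(ka-\gamma)}.$$
This proves the last assertion. It remains to show that a gain of order $\ln N$ is necessary and sufficient for $W_N\le\Gamma/N$.

Apply Lemma 4 with $r(\theta)=\gamma/k$, so that $\lambda=\gamma$. It gives
$$NW_N\ge(1+2h)^{-1}\exp\big(\gamma\ell/(kq\omega)\big).$$
Hence $NW_N\le\Gamma$ forces $k\ge C^{-1}\ln N$.

Conversely, let $k=\kappa\ln N$ and $|x_1(0)-x_2(0)|=1$. The Laplacian flow does not increase $\|\cdot\|_1$, and the nonlinear term in the equation for $\zeta$ has norm at most $2\gamma\|\zeta\|_1$. Together with the $\ell^2$ estimate, this gives
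$$\|\zeta(t)\|_1\le\min\big\{2N^{-1}e^{2\gamma t},\ N^{-1/2}e^{(\gamma-ka)t}\big\}.$$
For large $N$ one has $ka>2\gamma$, and (12) gives $|c(0)-\bar x(0)|\le\gamma\int_0^\infty e^{\gamma t}\|\zeta\|_1dt$. Splitting the integral at $t_0=1/(2\kappa a)$ yields
$$NW_N\le1+\frac23\big(e^{3\gamma t_0}-1\big)+\frac{\gamma e^{2\gamma t_0}}{ka-2\gamma}.$$
For a large fixed $\kappa$, this is at most $\Gamma$ for all large $N$. ∎

## 5. Numerical example

Take $d=1$, $A=0$, $B=1$, $\gamma=1$, $a=1$, $b=9$ and $R=1/162$. Then $\omega=1$ and $q=4$. The Riccati equation of [1, Theorem 2] reduces to $P^2=2+54Q$ and prescribes $k=P$. Theorem 3 gives the following values.

| $Q$ | $k$ | $W_N$ |
|---|---|---|
| $7/54$ | $3$ | $N^{-\log_43+o(1)}$, where $\log_43\approx0.792$ |
| $1/27$ | $2$ | between $N^{-1/2}$ and $N^{-1/2}+N^{-1}$ |
| $1/216$ | $3/2$ | greater than $1/4$ for every $N$ |

For the last row, let the switching set consist of the complete graphs with edge weights $1/N$ and $9/N$, and let the signal stay on the first. Take $f(x)=|x|$. Start one agent at $3$ and all others at $-1$. For $N\ge5$ the average is negative, so the free motion from the average tends to $0$.

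The network achieves guaranteed-cost consensus. However, by (14) and the proof of Lemma 3, rescaled by $4$, all agents tend to $+\infty$, however large $N$ is. Remark 3 gives the same behavior for a smooth $f$. This contradicts the initial value stated in [1, Theorem 1].

## 6. Conclusions

Guaranteed-cost consensus of Lipschitz agents does not imply that the agents have equal influence. For every non-Hurwitz state matrix and every fixed gain, the worst-case influence over admissible networks exceeds $1/N$ by a power of $N$. For skew-symmetric state matrices with $BK=kI$, its order was determined throughout the consensus range. With $B=I$ and scalar gains, restoring the order $1/N$ costs a logarithmic factor.

For other high-order agents, Theorems 1 and 2 need not give matching exponents, and the exact one remains open. The factor $N^{o(1)}$ in Theorem 3(i) and the corresponding problem for unweighted graphs are also not settled here.

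## 7. Appendix

This section proves (5) for $0<\tau<1$ and $\eta>0$. It uses Descartes' rule of signs for power series [14, Part V, Chapter 1]: a nonzero real entire function has no more positive zeros, counted with multiplicity, than its Taylor coefficients have sign changes.

Put $\kappa=\tau\sinh(\tau\eta)/\sinh\eta\in(0,1)$ and
$$H(\xi)=\cosh\tau\xi-1-\kappa(\cosh\xi-1).$$
The ratio $\sinh\tau\xi/\sinh\xi$ decreases strictly for $\xi>0$. So $H'>0$ on $(0,\eta)$, $H'(\eta)=0$ and $H_0=H(\eta)>0$. The entire function
$$E(s)=H_0\,s(2-s)-H(\eta\sqrt s)$$
satisfies $E(0)=E(1)=E'(1)=0$.

For $n\ge3$, the coefficient of $s^n$ in $E$ is $(\kappa-\tau^{2n})\eta^{2n}/(2n)!$. For $n=2$ it is the same expression minus $H_0$. From index $2$ onward, a nonnegative coefficient is therefore followed only by positive ones, so there are at most two sign changes in all. Hence $s=1$ is the only positive zero of $E$, and it is exactly double. The coefficients are eventually positive, so $E(s)\to+\infty$, and $E\ge0$ on $[0,\infty)$.

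Let $t=\xi/\eta$. One has $|\cos(\pi t/2)|\le|1-t^2|$. This is obvious for $|t|>3$, and for $|t|\le3$ it follows from $\cos(\pi t/2)=\prod_{n\ge1}(1-t^2/(2n-1)^2)$. Combining it with $E(t^2)\ge0$ gives
$$H(\xi)\le H_0\big(1-(1-t^2)^2\big)\le\tfrac12H_0(1-\cos\pi t),$$
with equality at $\xi=\eta$. This is (5) with $\nu_2=H_0/2$ and $\nu_1=1-\kappa+\nu_2$. ∎
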